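\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[JS-queue networks with general itineraries]
{Stability and instability of join-the-shortest-queue networks with general itineraries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of first-in-first-out stations whose service processes do not depend on the customer being served. Each customer brings an itinerary, that is, a finite sequence of sets of stations. At each step it joins the station of the current set with the least weighted queue length $w_jQ_j$. Let $\varrho$ be the optimal load in the linear programming problem of static routing, and let itineraries have finite mean length. For the weights $w_j=1/\mu_j$, which give the usual shortest-queue rule when the servers are identical, strong laws of large numbers alone imply that the network is rate stable if and only if $\varrho\le1$. If $\varrho<1$ and the arrival and service processes are stationary and ergodic, with arbitrary dependence, the network is tight in time average, and under autonomous service it is bounded in the sense of Loynes. No other weights have this property: for three or more stations with any service rates $\mu_j$, and any weights not proportional to $1/\mu_j$, some Markovian network with $\varrho<1$ is transient. With one fast server and sufficiently many slow ones, the usual shortest-queue rule can be transient at arbitrarily small $\varrho$.
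\end{abstract}

\maketitle

\section{Introduction}

\subsection{The goal of the paper}
In a load-balanced network a customer passes through several stages, and at each stage it joins the shortest of the queues that can serve it. A linear programming problem tells whether some assignment of the traffic keeps every server underloaded. The basic question about the join-the-shortest-queue (JS-queue) rule is whether it stabilizes the network whenever such an assignment exists.

Abramov \cite{Abramov} proposed that it does, for identical servers and for dependent arrival and service processes obeying laws of large numbers. In his model the next stage depends on the station that was chosen, and there the criterion can fail (see \cite{DHK} and Section 6). We consider multiclass networks in which each customer has an arbitrary itinerary that is unaffected by its choices. Service is first-in-first-out (FIFO) and does not depend on the customer. For these networks with three or more stations we determine exactly which weighted JS-queue rules satisfy the criterion.

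Let $\varrho$ be the value of the linear program and $\mu_j$ the service rate at station $j$. Itineraries have finite mean length. The results are as follows.

\smallskip
$\bullet$ \emph{The criterion holds for the rule that minimizes $Q_j/\mu_j$}, and hence for the usual JS-queue rule with identical servers. Under strong laws of large numbers the network is rate stable if and only if $\varrho\le1$ (Theorem \ref{rate}). For $\varrho<1$ and stationary ergodic input it is tight in time average, and in the Markovian case it is positive recurrent (Theorem \ref{average}). With autonomous service it satisfies a Loynes theorem (Theorem \ref{loynes}).

$\bullet$ \emph{It fails for every other rule that minimizes $w_jQ_j$.} If there are at least three stations and the products $w_j\mu_j$ are not all equal, then some network with Poisson arrivals, exponential service and $\varrho<1$ is transient (Theorem \ref{rigid}). So an arbitrarily small difference between the speeds of the servers destroys the criterion for the usual JS-queue rule.

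$\bullet$ \emph{No positive load is safe} for the usual rule, if the number of servers and the ratio of their speeds may be large (Theorem \ref{low}).

\subsection{Motivation}
For parallel queues without feedback the theory is well developed. Foss and Chernova \cite{FC}, Foley and McDonald \cite{FM} and Bramson \cite{B11} showed, for Poisson or renewal input, that subcritical JS-queue systems are stable when service does not depend on the class. The speeds of the servers play no part in these results.

Feedback was introduced for single-class networks by Kurkova \cite{Kurkova} and by Suhov and Vvedenskaya \cite{SV}. Dai, Hasenbein and Kim \cite{DHK} solved the single-class problem for two stations, and for any number of stations under a homogeneity condition on the routing probabilities. They also showed that in general mean values do not determine stability. In the multiclass networks considered here, the order of the classes in each queue affects the future, so queue lengths alone no longer describe the dynamics.

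When no customer has a choice, our networks are of Kelly type \cite{Kelly}. Their stability, for finitely many classes with independent interarrival and service times, follows from Bramson's entropy theorem \cite{B96} and the fluid limit method of Rybko and Stolyar \cite{RS} and Dai \cite{Dai}. For dependent input the classical results are those of Loynes \cite{Loynes} and, for Jackson-type networks, of Baccelli and Foss \cite{BF}. They rest on monotonicity, which our networks lack.

The entropy used in Section 3 is Bramson's. We write it along the trajectories of customers, using compositions of exit-time maps as is customary for dynamic traffic equilibria \cite{CCO}. The new observation is that the entropy inequality survives a state-dependent choice of station, provided that the choice minimizes the delay. Our form of the inequality also needs no entropy for the initial state. This allows unbounded itineraries under a first moment condition.

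JS-queue routing is known to cause instability when service times depend on both class and server \cite{Sharifnia}, or when a choice commits the customer to a congested route \cite{DHK,XJ}. Neither cause is present in Section 5, where a customer with a choice is served once and leaves. The instability comes from an oscillation that starves the servers. As in \cite{RS,B94}, we prove it by following cycles of growing size.

\subsection{Organization of the paper}
Section 2 describes the model and the notions of stability. Section 3 contains the sample-path estimates, and Section 4 the stability theorems. Section 5 treats the other rules. Section 6 discusses the limits of the results.

\section{Description of the model and definitions of stability}

\subsection{The model}

$\bullet$ There are $m$ single-server stations with unlimited FIFO queues. The number of customers at station $j$ is $Q_j(t)$, and $N(t)=\sum_jQ_j(t)$.

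\smallskip
$\bullet$ An \emph{itinerary} is a finite sequence $r=(B_1,\dots,B_\ell)$ of nonempty sets of stations, of length $\ell=\ell(r)\ge1$. A customer with this itinerary is served at a station of $B_1$, then at a station of $B_2$, and so on, and leaves after $\ell$ services. We write $Z(t)$ for the total number of services still owed to the customers present. Initial states have $Z<\infty$.

\smallskip
$\bullet$ Weights $w_j>0$ are fixed. A customer beginning step $l$ joins a station $j\in B_l$ that minimizes $w_jQ_j$. Ties are broken arbitrarily, and simultaneous events are processed in any order. The rule with $w_j=1/\mu_j$ is called the \emph{shortest-delay rule}.

\smallskip
$\bullet$ $A_r(I)$ is the number of customers with itinerary $r$ that arrive in the time interval $I$. The process $V=\sum_r\ell(r)A_r$ is finite on bounded intervals.

\smallskip
$\bullet$ Station $j$ has a point process $D_j$. Under \emph{autonomous} service, the customer at the head of the queue, if any, completes service at each point of $D_j$. Under \emph{ordinary} service, the gaps of $D_j$ are the successive service times at station $j$.

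\smallskip
$\bullet$ The processes $A_r$, $V$, $D_j$ have rates $\lambda_r$, $\Lambda=\sum_r\ell(r)\lambda_r<\infty$ and $\mu_j\in(0,\infty)$. No independence is assumed. We put $\delta_L=\sum_{\ell(r)>L}\ell(r)\lambda_r$, so that $\delta_L\to0$ as $L\to\infty$.

\smallskip
Itineraries made of singletons give the routes of Jackson and Kelly networks. Itineraries of length one give parallel queues. A network is called \emph{Markovian} if arrivals are Poisson, itineraries are i.i.d., service times are exponential, ties are broken uniformly at random, and all these are independent. The two service mechanisms then agree in law.

Let $\nu_B=\sum_r\lambda_r\#\{l:B_l=B\}$. The number $\varrho$ is the value of the linear program
\[
\text{minimize }\varrho\quad\text{subject to}\quad x_{Bj}\ge0,\quad\sum_{j\in B}x_{Bj}=\nu_B,\quad\sum_{B\ni j}x_{Bj}\le\varrho\mu_j .
\]
Put $\nu(S)=\sum_{B\subseteq S}\nu_B$ and $\mu(S)=\sum_{j\in S}\mu_j$. By the max-flow min-cut theorem, $\varrho=\max_{S\ne\emptyset}\nu(S)/\mu(S)$. For any $W_j\ge0$ the constraints give
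\begin{equation}\label{dual}
\sum_B\nu_B\min_{j\in B}W_j\le\varrho\sum_j\mu_jW_j .
\end{equation}

To treat both mechanisms together, we define a \emph{potential service} $P_j$ of rate $\mu_j$. For autonomous service $P_j=D_j$. For ordinary service $P_j(0,t]=D_j(0,b_j(t)]+\mu_j(t-b_j(t))$, where $b_j(t)$ is the busy time of server $j$ up to $t$. The number of completions at $j$ in an interval $I$ is at most $P_j(I)$, with equality if the queue is nonempty throughout. We call $A_r$, $V$ and $P_j$ the \emph{input processes}.

\subsection{Definitions of stability}
\begin{defn}
The network is \emph{rate stable} if $N(t)/t\to0$. It is \emph{stable on average} if
\[
\lim_{K\to\infty}\limsup_{t\to\infty}\frac1t\,\bigl|\{s\le t:Z(s)>K\}\bigr|=0 .
\]
It is \emph{stable in the sense of Loynes} if $\sup_{a\le t}Z_a(t)<\infty$ for each $t$, where $Z_a$ refers to the network started empty at time $a$.
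\end{defn}

For a process $X$ of rate $x$ and an interval $J$, let
\[
\omega_X(J,k)=\sup\sum_i\bigl|X(I_i)-x|I_i|\bigr|,
\]
where the supremum is over families of at most $k$ disjoint subintervals $I_i=(s_i,t_i]$ of $J$. The strong law $X(0,t]/t\to x$ is equivalent to $\omega_X((0,t],1)=o(t)$. We call $X$ \emph{regular} if
\begin{equation}\label{reg}
\lim_{\delta\downarrow0}\limsup_{t\to\infty}t^{-1}\omega_X((0,t],\delta t)=0 .
\end{equation}
The map $b_j$ takes disjoint intervals to disjoint intervals. Hence $\omega_{P_j}((0,t],k)\le\omega_{D_j}((0,t],k)$, and $P_j$ inherits both properties from $D_j$.

\begin{lem}\label{erg}
A stationary ergodic process $X$ of finite rate is almost surely regular, and so is its time reversal.
\end{lem}

\begin{proof}
Cover $(0,t]$ by consecutive cells $c$ of length $h$. The endpoints of $k$ intervals cut at most $2k$ cells. An uncut cell contributes at most $|X(c)-xh|$. A cut cell contributes at most $X(c)+xh\le|X(c)-xh|+2xh$. Thus
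\[
\omega_X((0,t],\delta t)\le\sum_c|X(c)-xh|+4\delta txh .
\]
By Birkhoff's theorem the left side of \eqref{reg} has expectation at most $h^{-1}\mathbf E|X(0,h]-xh|$. This tends to zero as $h\to\infty$.
\end{proof}

Regularity is invariant under shifts of the origin, so it also holds under the Palm distribution. This covers renewal processes and stationary ergodic sequences of interarrival or service times.

\section{Sample-path analysis of the shortest-delay rule}

Sections 3 and 4 concern the shortest-delay rule. The present section is deterministic.

\begin{prop}\label{fluid}
Let $\varrho\le1$. Consider a sequence of evolutions of the network on $[0,T_n]$, where $T_n\to\infty$, such that $\omega_X((0,T_n],1)=o(T_n)$ for every input process $X$. Let $Y_n$ be the number of services received in $(0,T_n]$ by the customers present at time $0$. Suppose that $N(0)/T_n\to n_0<\infty$ and $Y_n/T_n\to y$. Then, along a subsequence, $Q(T_nt)/T_n$ converges uniformly on $[0,1]$ to a function $q(t)$, and the following hold.

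{\rm(a)} If $n_0=0$, then $q\equiv0$.

{\rm(b)} If $\varrho<1$, there is $\varepsilon>0$, depending only on the rates, such that $n_0+y\le2\varepsilon$ implies $q(t)=0$ for some $t\in[1/2,1]$.
\end{prop}

\begin{proof}
\emph{Step 1. Limits.} Divide time and all counts by $T_n$. Call the customers present at time $0$ old. Let $E_j$ count the entrances to queue $j$. Let $E_j^0$ count those by old customers, and $E_j^{r,l}$ those by new customers at step $l$ of itinerary $r$.

The number of entrances in an interval $I$ is at most $V(I)+\sum_jP_j(I)$. So along a subsequence all these processes, and the queue lengths, converge uniformly to Lipschitz functions. We keep the same notation for the limits. Itineraries longer than $L$ contribute at most $\delta_L$, and therefore $E_j=E_j^0+\sum_{r,l}E_j^{r,l}$. Also $\sum_jE_j^0(1)\le y$. Itineraries with $\lambda_r=0$ may be ignored.

Put $W_j(t)=q_j(t)/\mu_j$ for $t\le1$ and $W_j(t)=W_j(1)$ for $t>1$. Define
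\[
\varphi_j(t)=t+W_j(t),\qquad\varphi_B=\min_{j\in B}\varphi_j .
\]
Almost everywhere on $[0,1]$,
\begin{equation}\label{phi}
\varphi_j'=E_j'/\mu_j\ \text{ on }\{W_j>0\},\qquad\varphi_j'=1\ \text{ on }\{W_j=0\}.
\end{equation}
Hence $0\le\varphi_j'\le C$, where $C\ge1$ depends only on the rates, and $dE_j$ gives no mass to $\{\varphi_j'=0\}$. By the routing rule, $dE_j^{r,l}$ vanishes unless $j\in B_l$, and it is carried by $\{\varphi_j=\varphi_{B_l}\}$. On this set $\varphi_j'=\varphi_{B_l}'$ almost everywhere.

\smallskip
\emph{Step 2. Passage times.} For an itinerary $r$ and $\theta\in[0,1]$, let
\[
\tau_0(\theta)=\theta,\qquad\tau_l(\theta)=\varphi_{B_l}(\tau_{l-1}(\theta)).
\]
Service is FIFO. So, up to truncation at time $1$, a customer that begins step $l$ at time $t$ finishes it at time $\varphi_{B_l}(t)+o(1)$, \emph{whichever station it has chosen}. By induction, a customer that arrives at time $\theta$ begins step $l$ at time $\tau_{l-1}(\theta)+o(1)$, with the same truncation. Consequently, on $[0,1)$,
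\begin{equation}\label{push}
\sum_jdE_j^{r,l}\ \text{ is the image of }\lambda_r\,d\theta\text{ under }\tau_{l-1}.
\end{equation}

We claim that for almost every $\theta$,
\begin{equation}\label{chain}
\tau_l'(\theta)=\prod_{i\le l}\varphi_{B_i}'(\tau_{i-1}(\theta))>0 .
\end{equation}
Suppose this holds for $l-1$. Then $\tau_{l-1}$ is strictly increasing and equals $1$ at no more than one point. Where $\tau_{l-1}>1$, the new factor equals $1$. Where $\tau_{l-1}<1$, it exists and is positive almost everywhere. Indeed, the measure in \eqref{push} is absolutely continuous and, by Step 1, gives no mass to $\{\varphi_{B_l}'=0\}$. This proves \eqref{chain}.

Let $f\ge0$ be a Borel function with $f(1)=0$. By \eqref{push}, Step 1 and \eqref{phi},
\begin{multline}\label{key}
\sum_r\lambda_r\sum_{l\le\ell(r)}\int_0^1f\bigl(\varphi_{B_l}'(\tau_{l-1}(\theta))\bigr)\,d\theta\\
=\sum_j\mu_j\int_0^1\varphi_j'f(\varphi_j')\,dt-\sum_j\int_0^1f(\varphi_j')\,dE_j^0 .
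\end{multline}
For $f=|\log|$ all terms are finite, since $x|\log x|$ is bounded on $[0,C]$. Hence \eqref{key} also holds for $f=\log$.

\smallskip
\emph{Step 3. The entropy inequality.} Take $f=\log$. By \eqref{chain}, the left side of \eqref{key} equals $\sum_r\lambda_r\int_0^1\log\tau_{\ell(r)}'\,d\theta$. Since $\log x\le x-1$,
\[
\int_0^1\log\tau_\ell'\,d\theta\le\tau_\ell(1)-\tau_\ell(0)-1\le\sum_{l\le\ell}\min_{j\in B_l}W_j(1).
\]
By \eqref{dual}, the left side of \eqref{key} is therefore at most $\varrho\sum_jq_j(1)$. On the other hand, $\mu_j\int_0^1(\varphi_j'-1)\,dt=q_j(1)-q_j(0)$. With $\psi(x)=x\log x-x+1\ge0$, and using $\varrho\le1$, we obtain
\begin{equation}\label{ent}
\mathscr D:=\sum_j\mu_j\int_0^1\psi(\varphi_j')\,dt\le n_0+(\log C)\sum_j\int_{\{W_j>0\}}dE_j^0 .
\end{equation}

\emph{Step 4. Proof of} (a). For fixed $\delta>0$ and large $n$, a customer can make at most $1+2/\delta$ entrances to queues with $W_j>\delta$. There are only $o(T_n)$ old customers, so $dE_j^0$ vanishes on the open set $\{W_j>\delta\}$. Then \eqref{ent} gives $\mathscr D=0$. Hence $\varphi_j'=1$ almost everywhere, and $q\equiv0$.

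\smallskip
\emph{Step 5. Proof of} (b). Suppose that $S=S(t)=\{j:W_j(t)>0\}$ is nonempty for all $t\in[1/2,1]$. Let $e^{r,l}=\sum_j(E_j^{r,l})'$. A step with $B_l\not\subseteq S$ sends nothing to $S$. So, almost everywhere,
\[
\sum_{j\in S}\mu_j\varphi_j'\le\sum_j(E_j^0)'+\nu(S)+\sum_{r,l}(e^{r,l}-\lambda_r)^+ .
\]
Put $H=\sum_j\mu_j\int_0^1(1-\varphi_j')^+dt$. Using $\nu(S)\le\varrho\mu(S)$ and integrating, we get
\begin{equation}\label{int}
\tfrac12(1-\varrho)\min_j\mu_j\le H+y+\sum_{r,l}\int_0^1(e^{r,l}-\lambda_r)^+dt .
\end{equation}
Let $G=\{t<1:e^{r,l}>\lambda_r\}$. By \eqref{push} and \eqref{chain}, the integral in \eqref{int} equals
\[
\lambda_r\bigl(|\tau_{l-1}^{-1}G|-|G|\bigr)\le\lambda_r\int_0^1(1-\tau_{l-1}')^+d\theta
\le\lambda_r\sum_{i<l}\int_0^1\bigl(1-\varphi_{B_i}'(\tau_{i-1})\bigr)^+d\theta .
\]
By \eqref{key} with $f(x)=(1-x)^+$, the terms with $\ell(r)\le L$ sum to at most $LH$. The other terms sum to at most $\delta_L$.

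Since $\psi(x)\ge(1-x)^2/2$ on $[0,1]$, the Cauchy--Schwarz inequality gives $H^2\le2\mathscr D\sum_j\mu_j$. With \eqref{ent} this yields
\[
\tfrac12(1-\varrho)\min_j\mu_j\le(L+1)\Bigl(2(n_0+y\log C)\sum_j\mu_j\Bigr)^{1/2}+y+\delta_L .
\]
This is impossible if we first take $L$ large and then $\varepsilon$ small.
\end{proof}

We now pass to finite intervals. Let $\mathscr X_\eta$ be the finite family consisting of $V$, the $P_j$, and the $A_r$ with $\ell(r)\le1/\eta$. Call an interval $I$ \emph{$\eta$-good} if $|I|\ge1/\eta$ and $\omega_X(I,1)\le\eta|I|$ for all $X\in\mathscr X_\eta$.

Let $Z^s(t)$ be the number of services owed at time $t$ to customers that arrived after $s$. Let $Y(s,t]$ be the number of services received in $(s,t]$ by the customers present at $s$. For $U=N+Z$ we have
\begin{equation}\label{U}
U(t)-U(s)=N(t)+Z^s(t)-N(s)-Y(s,t].
\end{equation}

\begin{prop}\label{drift}
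Let $I=(s,s+T]$.

{\rm(a)} Let $\varrho\le1$. For every $\delta>0$ there is $\eta>0$ such that, if $I$ is $\eta$-good and $N(s)\le\eta T$, then $N(t)+Z^s(t)\le\delta T$ for all $t\in I$.

{\rm(b)} Let $\varrho<1$. There are $M\ge2$ and $\eta_0>0$ such that, if $T=MN(s)$ and $I$ is $\eta_0$-good, then $U(t)\le U(s)-T/(2M)$ for some $t\in[s+T/2,s+T]$.
\end{prop}

\begin{proof}
For each $L$ we have $Z^s(t)\le LN(t)+\sum_{\ell(r)>L}\ell(r)A_r(I)$. Along $\eta$-good intervals with $\eta\to0$, the last sum is $(\delta_L+o(1))T$. Hence $Z^s(t)=o(T)$ whenever $N(t)=o(T)$. A sequence of counterexamples to (a) would thus contradict Proposition \ref{fluid}(a).

For (b), take $\varepsilon$ from Proposition \ref{fluid}(b). Let $\eta_1$ correspond to $\delta=\varepsilon/2$ in (a). Put $M=\max(2,1/\varepsilon,1/\eta_1)$ and require $\eta_0\le\eta_1$.

If $Y(I)\ge\varepsilon T$, then \eqref{U} gives $U(s+T)-U(s)\le-\varepsilon T/2\le-T/(2M)$.

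If $Y(I)<\varepsilon T$, then $N(s)+Y(I)\le2\varepsilon T$. Arguing by contradiction from Proposition \ref{fluid}(b), we see that for small $\eta_0$ there is $t\in[s+T/2,s+T]$ with $N(t)+Z^s(t)\le T/(2M)$. Since $N(s)=T/M$, the claim follows from \eqref{U}.
\end{proof}

\section{Stability under the shortest-delay rule}

The theorems of this section are given in the order of increasing assumptions on the input. The first two hold for both service mechanisms.

\begin{thm}\label{rate}
Suppose that $A_r$, $V$ and $D_j$ satisfy the strong law of large numbers. Under the shortest-delay rule, the network is rate stable if $\varrho\le1$, and $\liminf N(t)/t>0$ if $\varrho>1$.
\end{thm}

\begin{proof}
For $\varrho\le1$, apply Proposition \ref{drift}(a) to $(0,t]$.

For $\varrho>1$, choose $S$ and $L$ such that the itineraries of length at most $L$ bring steps with $B_l\subseteq S$ at a rate $\nu'>\mu(S)$. These steps can be served only in $S$. Hence $LN(t)\ge(\nu'-\mu(S))t-o(t)$.
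\end{proof}

The other two theorems follow from one estimate.

\begin{prop}\label{occ}
Let $\varrho<1$. Consider evolutions on $[0,T_n]$, where $T_n\to\infty$, with $Z(0)=o(T_n)$ and
\[
\lim_{\delta\downarrow0}\limsup_nT_n^{-1}\omega_X((0,T_n],\delta T_n)=0
\]
for every input process $X$. Then
\[
\lim_{K\to\infty}\limsup_nT_n^{-1}\bigl|\{t\le T_n:Z(t)>K\}\bigr|=0 .
\]
\end{prop}

\begin{proof}
We first prove the statement with $N$ in place of $Z$. By Proposition \ref{drift}(a), $\sup_{t\le T_n}N(t)=o(T_n)$. Fix $\delta\in(0,1)$, take a corresponding $\eta\le\min(\eta_0,1)$ from that proposition, and let $H\ge1/\eta$.

Construct consecutive intervals as follows, starting at $s=0$. If $N(s)\le H$, take the \emph{short} interval $(s,s+H/\eta]$. Otherwise take the \emph{long} interval $(s,s+MN(s)]$. If the interval is not $\eta$-good, keep it and call it \emph{bad}. Keep a good short interval as it is. Cut a good long interval at the time $t$ given by Proposition \ref{drift}(b). Stop when the next interval would pass $T_n$. The uncovered part has length $o(T_n)$.

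Every interval kept has length at least $H$, so there are at most $T_n/H$ of them. The total length of the bad ones is therefore at most
\[
\eta^{-1}\sum_{X\in\mathscr X_\eta}\omega_X((0,T_n],T_n/H).
\]
Their total $V$-mass is at most $\Lambda$ times this bound, plus $\omega_V((0,T_n],T_n/H)$. Choose $H$ so that both quantities are at most $\delta T_n$ for large $n$.

On a bad interval $I$, the function $U$ increases by at most $2V(I)$. On a good short interval it increases by at most $\delta|I|$, and $N\le K:=H/\eta$ throughout. On a good long interval it decreases by at least $|I|/(2M)$. Since $U\ge0$ and $U(0)=o(T_n)$, the good long intervals have total length at most $6M\delta T_n+o(T_n)$. Thus $N>K$ for a time at most $(6M+1)\delta T_n+o(T_n)$. Here $M$ does not depend on $\delta$.

It remains to bound the time during which $N\le K$ but $Z>LK$. Call a customer \emph{heavy} if it was present at time $0$ or its itinerary is longer than $L$. Heavy customers receive at most $(\delta_L+o(1))T_n$ services in all.

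Divide $(0,T_n]$ into cells of length $h\ge2K/\min_j\mu_j$. Call a cell \emph{deficient} if $P_j(\text{cell})<K$ for some $j$. A deficient cell has deviation at least $\mu_jh/2$. So if $h$ is large, at most a fraction $\delta$ of the cells are deficient for large $n$.

Suppose that $N(t)\le K$ and $Z(t)>LK$. Then a heavy customer is among the first $K$ in some queue. Unless the cell after the one containing $t$ is deficient, this customer completes a service within these two cells. The time in question is therefore at most $(\delta+2h\delta_L+o(1))T_n$. Take $L$ large, and then let $\delta\downarrow0$.
\end{proof}

\begin{thm}\label{average}
Let $\varrho<1$, and suppose that $A_r$, $V$ and $D_j$ are regular. This holds almost surely if each of them is stationary and ergodic, whatever their joint distribution. Then, under the shortest-delay rule, the network is stable on average. In particular, a Markovian network with $\varrho<1$ is positive recurrent under this rule.
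\end{thm}

\begin{proof}
The first statement follows from Proposition \ref{occ} and Lemma \ref{erg}. In the Markovian case, the queues of remaining itineraries form a countable Markov chain. The empty state can be reached from every state, and we consider the chain on the states reachable from it. The sets $\{Z\le K\}$ are finite. The chain spends a positive fraction of time in one of them, so it is positive recurrent.
\end{proof}

For a set $S$ of stations, define the net input
\[
X_S=\sum_r\#\{l:B_l\subseteq S\}\,A_r-\sum_{j\in S}D_j .
\]
The hypothesis for $\varrho=1$ in the next theorem is of the kind proposed in \cite{Abramov}. Some such hypothesis is needed, as a periodic queue shows.

\begin{thm}\label{loynes}
Let service be autonomous, and let the processes $A_r$ and $D_j$ be jointly stationary and ergodic. If $\varrho=1$, assume that the family $\{X_S(a,0]:a<0\}$ is not tight for some $S$ with $\nu(S)=\mu(S)$. Then, under the shortest-delay rule, the network is almost surely stable in the sense of Loynes if $\varrho<1$. If $\varrho\ge1$, then $Z_a(t)\to\infty$ almost surely as $a\to-\infty$.
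\end{thm}

\begin{proof}
It suffices to take $t=0$. Let $\varrho<1$, and fix a sample path whose time reversal is regular. Suppose that $Z_{a_n}(0)=K_n^2\to\infty$.

Let $s_n=\sup\{s\le0:Z_{a_n}(s)\le K_n\}$. Choose a time $-T_n\in[s_n-1,s_n]$ with $Z_{a_n}(-T_n)\le K_n$. Then $V(-T_n,0]\ge K_n^2-K_n$, so $T_n\to\infty$ and $K_n=o(T_n)$. Proposition \ref{occ} applies to the evolutions on $[-T_n,0]$. But $Z_{a_n}>K_n$ on the whole of $(1-T_n,0]$, which is a contradiction.

For the converse, note that $Z_a(0)\ge X_S(s,0]$ for $a\le s\le0$. It is therefore enough to show that $R(t)=\sup_{s\le t}X_S(s,t]$ is almost surely infinite for some $S$. For $\varrho>1$ this follows from the ergodic theorem.

Let $\varrho=1$, and take $S$ as in the hypothesis. The event $\{R(0)<\infty\}$ is invariant. Suppose that it has probability one. Then
\[
F(s,t]=R(t)-R(s)-X_S(s,t]
\]
is nonnegative, additive and stationary, and $F(0,t]/t\to0$ in probability. By the ergodic theorem $F=0$. Hence $X_S(a,0]=R(0)-R(a)$, which is a tight family. This contradicts the hypothesis.
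\end{proof}

\begin{rem}
The routing rule was used only up to a bounded additive error. The theorems therefore also hold for the rule that minimizes $(Q_j+1)/\mu_j$.
\end{rem}

\section{Instability under the other rules}

\subsection{Arbitrary weights}
\begin{thm}\label{rigid}
Let $m\ge3$, and fix the service rates $\mu_j$ and the weights $w_j$. The following are equivalent.

{\rm(i)} Every Markovian network with these rates and weights and with $\varrho<1$ is positive recurrent.

{\rm(ii)} $w_1\mu_1=\dots=w_m\mu_m$.

If {\rm(ii)} fails, there is such a network with $\varrho<1$ in which $N(t)\to\infty$ almost surely, and in which every customer that has a choice is served only once.
\end{thm}

Theorem \ref{average} shows that (ii) implies (i). For the rest, assume that $w_1\mu_1\ne w_2\mu_2$. We use only stations $1$, $2$ and $3$.

When $w_1Q_1=w_2Q_2$, the delay $Q_j/\mu_j$ at station $j=1,2$ equals $\alpha_j(Q_1+Q_2)$, where
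\[
\alpha_1=\frac{w_2}{(w_1+w_2)\mu_1},\qquad\alpha_2=\frac{w_1}{(w_1+w_2)\mu_2}.
\]
By assumption $\alpha_1\ne\alpha_2$. Choose the unit of time so that $\alpha_1+\alpha_2=2$, and put $b=\sqrt{\mu_3}$.

For $k\in\mathbb Z_4$ let $\chi_k=\cos(\pi k/2)$. For small $\eta>0$ define $g_{kj}$ by
\begin{equation}\label{g}
g_{k1}+g_{k2}=1+\eta\chi_k,\qquad\alpha_1g_{k1}+\alpha_2g_{k2}=1-\eta\chi_k,\qquad g_{k3}=b .
\end{equation}
This system is solvable because $\alpha_1\ne\alpha_2$, and its solution has $g_{k1},g_{k2}=1/2+O(\eta)>0$. This is the only use of the assumption. It allows one class to load the pair $\{1,2\}$ more than another class does, while being delayed less by it.

Put $g_k=\sum_jg_{kj}$, $\gamma=\eta^2/16$ and $\zeta=\eta^4$. The network depends on one more small parameter $\kappa>0$, and has three kinds of customers.

\smallskip
$\bullet$ Customers with the itinerary $(\{1,2\})$ arrive at rate $\mu_1+\mu_2-\kappa$.

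$\bullet$ Customers with the itinerary $(\{3\})$ arrive at rate $\mu_3-\kappa b$.

$\bullet$ \emph{Circulating} customers arrive in each class $k\in\mathbb Z_4$ at rate $\kappa^2\zeta(1-\zeta)/4$. Each visit in class $k$ is to station $j$ with probability $g_{kj}/g_k$. After the visit, the customer passes to class $k+1$ with probability $\kappa\gamma/g_k$, leaves with probability $\kappa\zeta/g_k$, and otherwise stays in class $k$.

\smallskip
By the traffic equations, class $k$ generates visits at rate $\kappa g_k(1-\zeta)/4$. Hence
\[
\nu(\{1,2\})=\mu_1+\mu_2-\kappa\zeta,\qquad\nu(\{3\})=\mu_3-\kappa b\zeta,
\]
while $\nu(\{1\})$ and $\nu(\{2\})$ are $O(\kappa)$. So $\varrho<1$ for small $\kappa$.

As $\kappa\to0$, the large states of this network will be described by the \emph{reduced system}
\begin{equation}\label{red}
\begin{gathered}
v_k=\frac{x_k}{(1-\eta\chi_k)y_1+y_2},\qquad x_k'=\gamma(v_{k-1}-v_k)+\zeta\Bigl(\frac{1-\zeta}4-v_k\Bigr),\\
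y_1'=\sum_k(1+\eta\chi_k)v_k-1+\iota_1',\qquad y_2'=\sum_kv_k-1+\iota_2' .
\end{gathered}
\end{equation}
Here $x_k,y_j\ge0$. Each $\iota_j$ is Lipschitz and nondecreasing, starts at $0$, and increases only when $y_j=0$. The time variable is denoted by $s$.

With $|x|=\sum_kx_k$ and $\mathrm i=\sqrt{-1}$, define
\[
\sigma=\frac{y_1+y_2}{|x|},\quad\Delta=\frac{y_1-y_2}{|x|},\quad f=\frac{\sum_k(-1)^kx_k}{|x|},\quad\xi=1+\frac{4\sum_k\mathrm i^kx_k}{\eta|x|},
\]
and $z=z_1+\mathrm iz_2=\xi+\Delta$. Let $\mathscr K$ be the cone of points $(x,y)$ that satisfy
\begin{equation}\label{cone}
|\sigma-1|\le\sqrt\eta,\quad|f|\le\sqrt\eta,\quad|\xi|\le2,\quad z_1\ge1/2,\quad z_2\le2z_1 .
\end{equation}

\begin{lem}\label{cycle}
Let $\eta$ be small enough, and put $s_0=25/\gamma$. Consider a solution of \eqref{red} that starts in $\mathscr K$ with $|x|=1$. As long as it is defined in $[0,s_0]$, both $|x|$ and $y_1+y_2$ lie in $(2/3,3/2)$. If it is defined on all of $[0,s_0]$, there is $s_*\in[1,s_0]$ at which $|x|>1$ and all inequalities in \eqref{cone} are strict.
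\end{lem}

\begin{proof}
While $|x|$ and $y_1+y_2$ lie in $(1/2,2)$, the $v_k$ are bounded. Hence $|x|=1+O(\zeta s_0)=1+O(\eta^2)$. Almost everywhere, $y_j'=1/\sigma-1+O(\eta)$ if $y_j>0$, and $y_j'=0$ if $y_j=0$. At least one $y_j$ is positive. Also
\[
f'=-2\gamma\bigl(f/(\sigma|x|)+O(\eta)\bigr).
\]
So the first two inequalities of \eqref{cone} persist, and they are strict for $\gamma s\ge1/10$. This proves the first assertion.

Expand $v_k$ in $\eta$, and use $x_0+x_2=1/2+O(\sqrt\eta)$ and $y_1=(1+\Delta)/2+O(\sqrt\eta)$. This gives
\[
\frac4\eta\sum_k\mathrm i^kv_k=\frac{\xi-1}\sigma+\frac{4(x_0+x_2)y_1}{(y_1+y_2)^2}+O(\eta)=z+O(\sqrt\eta)(1+|\xi|).
\]
By \eqref{red},
\[
\Bigl(\sum_k\mathrm i^kx_k\Bigr)'=(\gamma(\mathrm i-1)-\zeta)\sum_k\mathrm i^kv_k,\qquad
(y_1-y_2)'=\eta\operatorname{Re}\sum_k\mathrm i^kv_k+\iota_1'-\iota_2' .
\]
Pass to the time $u=\gamma s\in[0,25]$ and let $\eta\to0$. By Gronwall's inequality and the continuity of the two-sided Skorokhod map, every sequence of solutions has a subsequence along which $(\xi,\Delta,\iota_1,\iota_2)$ converges uniformly to a solution of
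\begin{equation}\label{osc}
d\xi=(\mathrm i-1)z\,du,\qquad d\Delta=4z_1\,du+d\iota_1-d\iota_2,\qquad|\Delta|\le1 .
\end{equation}
Here $\iota_1$ increases only when $\Delta=-1$, and $\iota_2$ only when $\Delta=1$. The limit starts with $|\xi|\le2$, $z_1\ge1/2$ and $z_2\le2z_1$.

The system \eqref{osc} is a reflected equation with Lipschitz drift, so its solution is unique. We describe it, with primes now denoting $d/du$. Since $|\xi|'\le-|\xi|+\sqrt2$,
\begin{equation}\label{xi}
|\xi|\le\sqrt2+(2-\sqrt2)e^{-u}.
\end{equation}
While $|\Delta|<1$,
\[
z_1'=3z_1-z_2,\qquad z_2'=z_1-z_2 .
\]
While $\Delta$ rests at $\pm1$, we have $z'=(\mathrm i-1)z$. The solution passes through three phases.

(1) For $|\Delta|<1$ the region $\{z_1\ge1/2,\ z_2\le2z_1\}$ is invariant, because in it $z_1'\ge z_1$ and $(2z_1-z_2)'=5z_1-z_2>0$. So $\Delta$ reaches $1$ within time $1$, and then $z_1\ge1/2$.

(2) Next $\Delta$ rests at $1$, while $z$ rotates counterclockwise until $z_1=0$. This takes time at most $\pi$, and at the end $z_2\ge c:=e^{-\pi}/2$. During this phase $|z|\le3$, so $|z_1'|\le5$. Hence the phase lasts at least $1/10$, and $\iota_2$ gains $4\int z_1\,du\ge1/10$.

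(3) Then $\Delta$ leaves $1$. The region $\{z_1\le0,\ z_2-z_1\ge c\}$ is invariant, because in it $(z_2-z_1)'=-2z_1\ge0$ and $z_1'\le2z_1-c$. So $\Delta$ reaches $-1$ within time $c^{-1/2}$. Since $z_1'\le\Delta'/2$, it arrives with $z_1\le-1$ and $z_2\ge z_1$.

The system is symmetric under $(\xi,\Delta)\mapsto(-\xi,-\Delta)$, so phases (2) and (3) now repeat with opposite signs. Thus at some time $u_*$ with $1/10\le u_*\le1+2\pi+2c^{-1/2}<25$,
\[
\Delta=1,\qquad z_1\ge1,\qquad z_2\le z_1,\qquad\iota_2\ge1/10 ,
\]
and $|\xi|<2$ by \eqref{xi}. Therefore, for small $\eta$ along the subsequence, the inequalities \eqref{cone} are strict at $s_*=u_*/\gamma$, and $y_2(s_*)=o(1)$.

Finally, \eqref{red} gives the exact identity
\[
|x(s_*)|-1=\zeta\bigl(\iota_2(s_*)-y_2(s_*)+y_2(0)-\zeta s_*\bigr).
\]
The right side is at least $\zeta(1/10-o(1))>0$. Since the sequence of solutions was arbitrary, the lemma follows.
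\end{proof}

Fix such an $\eta$. Let $N_k$ be the number of circulating customers of class $k$, and scale the state by
\begin{equation}\label{scale}
x_k=\frac{N_k}{\kappa n},\qquad y_1=\frac{Q_1+Q_2}n,\qquad y_2=\frac{Q_3}{bn}.
\end{equation}
We say that a state \emph{has size $n$} if $|x|=1$, $(x,y)\in\mathscr K$ and $|w_1Q_1-w_2Q_2|\le\sqrt\kappa\,n$. The order of the customers in the queues is arbitrary.

\begin{lem}\label{grow}
There are arbitrarily small $\kappa>0$, with constants $C,c>0$, such that the following holds. From any state of size $n\ge\kappa^{-3}$, with probability at least $1-Ce^{-cn}$, the network reaches a state of size at least $(1+\kappa)n$ without becoming empty.
\end{lem}

\begin{proof}
Use Poisson processes for the arrivals and for the autonomous service epochs. For each class, use one i.i.d. sequence for the stations of its successive visits, and another for the outcomes of its successive completions.

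Let $\mathscr G$ be the event that the following counts all stay within $\kappa^2n$ of their means: the Poisson counts up to time $s_0n/\kappa$, and the partial counts of each value among the first $n/\kappa^2$ terms of each sequence. For fixed $\kappa$, the probability of $\mathscr G$ is at least $1-Ce^{-cn}$. We show that, for all small $\kappa$, the conclusion holds on $\mathscr G$.

Otherwise there are counterexamples with $\kappa\to0$ and $n\ge\kappa^{-3}$. Scale them by \eqref{scale}, with time $t=sn/\kappa$. Stop them at $s_0$, or earlier if $|x|$ or $y_1+y_2$ leaves $(1/2,2)$. The implied constants below do not depend on $\kappa$ or $n$.

\smallskip
\emph{Circulating customers begin $O(\kappa(n+t))$ visits in any interval of length $t$.} Indeed, at any moment some queue $j$ has length of order $n$. So nobody who joins it in the next $c'n$ units of time leaves it in that time, where $c'>0$ is a constant. Hence at most $2\kappa n+1$ circulating visits to $j$ begin in this period. Up to an error $O(\kappa^2n)$, they make up at least a fixed fraction of all circulating visits begun.

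\smallskip
\emph{The first two queues stay balanced.} While $w_1Q_1>w_2Q_2$, all customers with a choice join station $2$. Over such an interval of length $t$, the queue $Q_1$ falls and $Q_2$ rises by at least $\mu_1t-O(\kappa(n+t))$. The opposite case is symmetric. So $|w_1Q_1-w_2Q_2|$ is always $O(\sqrt\kappa\,n)$, and it is $O(\kappa n)$ after time $n$. In particular, a service epoch at station $1$ or $2$ is wasted only when $y_1=O(\sqrt\kappa)$.

\smallskip
\emph{The limit solves \eqref{red}.} Let $g_kn\Gamma_k(s)$ be the number of class $k$ visits begun by scaled time $s$. Let $n\iota_1$ be the number of epochs wasted at stations $1$ and $2$, and $bn\iota_2$ the number wasted at station $3$. In each class, visits begun and visits completed differ by $O(\kappa n)$. Counting customers therefore gives, up to $O(\kappa)$,
\begin{align*}
x_k(s)&=x_k(0)+\gamma(\Gamma_{k-1}-\Gamma_k)+\zeta\bigl((1-\zeta)s/4-\Gamma_k\bigr),\\
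y_1(s)&=y_1(0)+\sum_k(1+\eta\chi_k)\Gamma_k-s+\iota_1,\\
y_2(s)&=y_2(0)+\sum_k\Gamma_k-s+\iota_2 .
\end{align*}
The increments of $\Gamma_k$ over $[s,s']$ are $O(s'-s+\kappa)$. Since $\iota_j$ increases only when $y_j=O(\sqrt\kappa)$, its increments are $O(s'-s+\sqrt\kappa)$. So a subsequence converges uniformly to Lipschitz functions that satisfy these equations exactly. In the limit, $\iota_j$ increases only when $y_j=0$.

To identify $\Gamma_k$ we use Little's formula. The integral $\int N_k\,dt$ equals the total duration of the class $k$ visits. The visits in progress at the two ends cause an error $O(\kappa n^2)$. By FIFO and the balance, a visit to station $j=1,2$ lasts $n(\alpha_jy_1+O(\sqrt\kappa))$, and a visit to station $3$ lasts $n(y_2/b+O(\kappa^2))$, where $y$ is taken at the start of the visit. The number of class $k$ visits to $j$ is $ng_{kj}\Gamma_k+O(\kappa^2n)$. Divide by $n^2$ and use \eqref{g}. In the limit,
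\[
\int_0^sx_k\,ds=\int_0^s\bigl((1-\eta\chi_k)y_1+y_2\bigr)\,d\Gamma_k .
\]
Thus $\Gamma_k'=v_k$, and the limit solves \eqref{red}.

\smallskip
By Lemma \ref{cycle}, the stop does not occur before $s_0$, and at $s_*$ the limit has $|x|>1$ and satisfies \eqref{cone} strictly. The imbalance at that time is $O(\kappa n)$. So, far enough along the subsequence, the network is then in a state of size at least $(1+\kappa)n$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
The point $x_k=1/4$, $y_1=y_2=1/2$ satisfies \eqref{cone} strictly. So states of arbitrarily large size can be reached from the empty state by arrivals alone. Take $n$ with $\sum_{i\ge0}C\exp(-c(1+\kappa)^in)<1$. By Lemma \ref{grow} and the strong Markov property, from a state of size $n$ the network never empties with positive probability.

The chain of queues of class labels is therefore transient. It has only finitely many states with a given value of $N$, so $N(t)\to\infty$ almost surely.
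\end{proof}

\subsection{Arbitrarily small load}
The network above is heavily loaded. The next one is not. It has only the two kinds of steps considered in \cite{Abramov}: a dedicated step to a given station, and an opportunistic step to the shortest of all queues.

\begin{thm}\label{low}
For every $\varrho_0>0$ there is a Markovian network with $w_j\equiv1$, consisting of one fast station and several identical slow stations, in which $\varrho<\varrho_0$ and $N(t)\to\infty$ almost surely.
\end{thm}

\begin{proof}
Fix $\lambda\le1/20$ with $5\lambda<\varrho_0$, and put $G=1/\lambda$. We choose $K$ large, and then $R$ large. The slow stations $1,\dots,K$ have rate $1$, and station $0$ has rate $RK/4$.

Dedicated customers arrive at each slow station at rate $\lambda$. After that service they make a geometric number of visits to station $0$, with mean $R$, and leave. Opportunistic customers arrive at rate $GK$, join the shortest of all queues, and are served once. Assigning them all to station $0$ shows that $\varrho\le4\lambda+4G/R\le5\lambda$.

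Put $\varepsilon=K^{-2}$. In this proof a state \emph{has size $n$} if
\begin{itemize}
\item the shortest slow queue has length $n$, and the longest at most $(1+\varepsilon)n$;
\item among any $v$ consecutive customers in a slow queue, at most $v/16+\varepsilon n$ are dedicated;
\item $Q_0\le8Gn$.
\end{itemize}
Such states are reached from the empty state by opportunistic arrivals alone. As in the previous proof, it suffices to show that a state of size $n$ leads, without emptying, to a state of size at least $2n$ with probability $1-Ce^{-cn}$.

We work on the event that, up to time $2n$, all Poisson counts and the counts of exits from station $0$ stay within $\theta n$ of their means. Here $\theta$ is small compared with all the other parameters. Put $h=n/K$. The constants in $O(\cdot)$ depend only on $\lambda$. Let $F$ be the number of dedicated customers at station $0$. Three facts hold on $[0,2n]$.

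(A) The number of customers involved is at most $n$ times a constant that does not depend on $R$. So for large $R$ the visits to station $0$ are very short, and opportunistic customers take a negligible share of its service epochs. It follows that $Q_0-F\le\varepsilon n$ from time $h$ on. Also, in an interval of length $t$, at most $Kt/4+\varepsilon n$ dedicated customers leave the network, and at least $Kt/4-\varepsilon n$ leave if $F>0$ throughout.

(B) A slow queue receives no opportunistic customers while it is longer than another slow queue. So any two slow queues differ by at most $2\varepsilon n$. While they are nonempty, the numbers of opportunistic customers that join them in any interval differ by at most $5\varepsilon n$.

(C) By (B), each slow queue has length at most $4Gn$. At time $t$ its length is at least $n-(1-\lambda)t-\varepsilon n$.

\smallskip
\emph{The fast queue drains.} Up to time $t_1=(1-\varepsilon)n$, the slow stations serve only their initial customers. In any interval of length $t$ they send at most $Kt/16+O(h)$ customers to station $0$. By (A),
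\[
F(t)\le(8Gn-3Kt/16)^++O(h).
\]
So $Q_0=O(h)$ on $[48Gh,t_1]$. By (C), no opportunistic customer joins a slow queue in this interval. By (B), only $O(h)$ join each slow queue before it. Hence at time $t_1$ each slow queue consists of $O(h)$ customers followed by a block of $\lambda n+O(h)$ dedicated ones.

\smallskip
\emph{The blocks congest the fast queue.} From time $n+O(h)$ to time $(1+\lambda)n+O(h)$, all slow stations serve these blocks. In this period $F$ grows at rate at least $3K/4$, up to an error $O(\varepsilon n)$. So $F>8Gn$ from some time $t_2=n+O(h)$ to the end of the period, and then $F\ge3K\lambda n/4-O(n)$.

Let $t_3$ be the first time after $t_2$ at which $F\le8Gn$. Since $F$ falls at rate at most $K/4$, we have $t_3-t_2\ge3\lambda n$. On the other hand, at most $K(\lambda n+O(h)+\lambda(t-t_1))$ dedicated customers reach station $0$ from the slow stations during $[t_1,t]$. By (A) this gives $t_3-t_2\le6\lambda n$, so $t_3<2n$.

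\smallskip
\emph{The slow queues refill.} During $[t_2,t_3)$ all opportunistic customers join slow queues, by (C). By (B) and (C), these queues stay nonempty. Each receives $Gt\pm6\varepsilon n$ opportunistic customers in any subinterval of length $t$.

The $\lambda n+O(h)$ customers present in a slow queue at $t_2$ have left it by $t_3$. So at $t_3$, any $v$ consecutive customers in a slow queue include at most $(\lambda/G)(v+6\varepsilon n)+2\theta n\le v/16+\varepsilon n$ dedicated ones. The shortest slow queue has length
\[
n'\ge3\lambda n(G-1)-O(\varepsilon n)\ge2n .
\]
The slow queues differ by at most $2\varepsilon n\le\varepsilon n'$, and $Q_0\le8Gn+\varepsilon n\le8Gn'$. Thus the state at time $t_3$ has size $n'$.
\end{proof}

\section{Concluding remarks}

For FIFO networks with general itineraries and at least three stations, the linear programming criterion is valid for exactly one weighted JS-queue rule, the one that compares delays. Under that rule a customer finishes each step at the earliest possible time, so customers with the same itinerary do not overtake one another on the fluid scale. This is what the entropy inequality needs.

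The assumption that itineraries do not depend on the choices cannot be dropped, in agreement with \cite{DHK}. Take three exponential servers of rate $1$, and Poisson arrivals of rate $1/2$ that join the shortest queue, with uniform tie-breaking. Customers served at station $1$ leave. Those served at station $2$ go to station $3$. Those served at station $3$ return to it with probability $9/10$ and otherwise leave. This network belongs to the class of \cite{Abramov}, and sending all arrivals to station $1$ shows that the linear program there has value at most $1/2$. But while $Q_3>\min(Q_1,Q_2)$, stations $1$ and $2$ form a stable symmetric JS-queue system. It feeds station $3$ at rate $1/4$, whereas station $3$ removes customers at rate $1/10$. So $Q_3$ escapes to infinity with positive probability.

Three questions are not settled here. We do not know whether Theorem \ref{rigid} holds for $m=2$. We do not know whether Theorem \ref{average} holds when FIFO is replaced by processor sharing. Finally, Theorem \ref{loynes} gives almost sure boundedness, but it does not assert that $Z_a(t)$ converges or that a stationary regime is unique.

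\end{document}
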